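# Efficiency without convexity: floating bodies of mixtures of smooth symmetric unimodal sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anderson and Rademacher compute the floating body (Tukey depth region) of a distribution from samples when its directional quantile function is convex. We show that for linear mixtures of independent sources, unimodality can replace convexity. Fix a smooth, symmetric, strictly unimodal law that has either all moments or a regular power-law tail of index $\alpha>1$, and fix a level $q\in(1/2,1)$. Let $X=AS\in\mathbb R^n$, where $A$ is unknown and $S$ consists of any number of iid sources with this law. From samples of $X$ we minimize the $q$-quantile over any polyhedron of directions, and in particular compute the gauge of the floating body, within a factor $1+\epsilon$. The time is polynomial in $n$, $1/\epsilon$, the input size and the condition number of the body, with an exponent that depends on the law and the level. The quantile function of such a mixture can violate subadditivity by an arbitrarily large factor. We also prove that approximating the gauge within any constant is NP-hard when $\alpha<1$, and that minimization over polyhedra can be NP-hard when $\alpha=1$ or when symmetry or unimodality is dropped.

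## 1 Introduction

Quantiles describe the spread of a distribution without using its moments, which makes them a natural tool for heavy-tailed data. In $\mathbb R^n$ there is one quantile for each direction. Together they determine Tukey's halfspace depth [Tuk75]: the depth of a point is the least probability of a closed halfspace containing it. Computing depth is a nonconvex optimization problem over directions, and it is intractable for general datasets [JP78]. Trying random directions does not help, since at intermediate depths exponentially many are needed even for log-concave data [BLO23].

**The floating body.** The sets of points of at least a given depth are known in convex geometry as floating bodies [SW90].

**Definition 1.** For a random variable $Z$, let $Q_q(Z)=\inf\{t:\Pr(Z\le t)\ge q\}$. The *floating body* of a random vector $X\in\mathbb R^n$ at level $q$ is
$$\Phi_qX=\{x:\langle x,\theta\rangle\le Q_q(\langle X,\theta\rangle)\text{ for all }\theta\in\mathbb R^n\}.$$

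When the directional quantiles are positive, the gauge $\|x\|_{\Phi_qX}=\inf\{r>0:x\in r\Phi_qX\}$ satisfies
$$1/\|x\|_{\Phi_qX}=\inf\{Q_q(\langle X,\theta\rangle):\langle x,\theta\rangle=1\}.\tag{1}$$
Membership is therefore a special case of *quantile minimization*: minimize $Q_q(\langle X,\theta\rangle)$ over $\theta$ in a polyhedron. The same problem appears as Value-at-Risk minimization and in chance-constrained programming [NS06].

Anderson and Rademacher [AR19] decide membership from samples in polynomial time when the quantile is a convex function of $\theta$. They use this for symmetric log-concave distributions, where convexity is due to Ball, Meyer and Reisner [MR91] (see also [Bob10]), and for invertible mixtures of symmetric stable sources of index $\alpha\ge1$. For power-law sources they sum samples and obtain the floating body of the stable limit. This leaves open the floating body of the power-law mixture itself. It also leaves open whether convexity is needed for efficiency, and whether the restriction on $\alpha$ belongs to the problem or to the method. We address these questions for the following sources.

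**Definition 2.** A law $\mu$ on $\mathbb R$ with density $f$ and characteristic function $\varphi$ is *admissible* if:

1. $\int|u\varphi(u)|\,du<\infty$, so that $f'$ is bounded and continuous;
2. $f$ is even and $f'(x)<0$ for all $x>0$;
3. one of the following holds:
   - **(L)** all moments of $\mu$ are finite;
   - **(P)** $f(x)\sim c_\mu x^{-1-\alpha}$ as $x\to\infty$ for some $\alpha>1$ and $c_\mu>0$, and, if $\alpha\le2$, the function $x^2f(x)$ is eventually nonincreasing.

Examples are Student's $t$ with more than one degree of freedom, symmetric stable laws of index in $(1,2]$, and the logistic law. Finite scale mixtures of any one of these, such as the contaminated normal, are also admissible.

**Our contributions.** Fix an admissible law $\mu$ and $\gamma\in(0,1/4)$. Let $X=AS$, where $A$ is an unknown $n\times m$ matrix of rank $n$ and $S$ has iid coordinates with law $\mu$.

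Our main result (Theorem 16) is a fully polynomial approximation scheme for quantile minimization at every level $q\in[\frac12+\gamma,1-\gamma]$. It uses only samples of $X$. Its cost is polynomial in $n$, $1/\epsilon$, the size of the polyhedron and the condition number of the floating body, and does not depend on $m$. It yields the gauge of the floating body, and the depth of any point whose depth lies in $[\gamma,\frac12-\gamma]$ (Corollary 17). The quantile function need not be close to convex (Proposition 5), and the algorithm does not learn $A$.

Section 9 shows that the main hypotheses are needed, even when $A$ is given. For every symmetric power law of index $\alpha<1$, the gauge is NP-hard to approximate within any constant. Quantile minimization over polyhedra has no fully polynomial scheme, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for a certain smooth symmetric unimodal law with $\alpha=1$. The same holds for every smooth centered law of finite variance whose $q$-quantile is positive and whose density has positive derivative there.

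The exponent of our running time depends on $\mu$ and $\gamma$. It comes from compactness arguments and is not explicit. We do not obtain polynomial dependence on $1/(1-q)$.

**Related work.** For regularly varying laws of index $\alpha>1$, quantiles are asymptotically subadditive as $q\to1$ in fixed dimension, and convex programs arise in that limit [DJS+13, BJZ24]. Our setting is a fixed level in growing dimension.

Splitting a linear form into a few large coefficients and a remainder governed by a limit theorem is the critical index method [Ser07]. It gives approximation schemes for stochastic optimization problems with explicitly given independent variables [DDD+14, De18], which are the closest earlier algorithms we know. There the remainder is replaced by its limit, so the number of large coefficients grows with $1/\epsilon$. We use the limit theorem only to determine the sign of a second derivative. The resulting convexity is exact, so a constant number of large coefficients suffices at every accuracy.

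Several other ingredients are borrowed. The energy increment is in the style of [FK99]. Reducing a search over halfspaces to a small spectral subspace appears in [DKK+21]. Cumulant matrices are standard in Independent Component Analysis [CJ10], and the centroid body was used for heavy-tailed mixtures in [AGNR15]. That very large samples point along columns of $A$ is a basic fact of extreme value theory [Res07].

## 2 Preliminaries

Until Section 9, $\mu$ is admissible and $q\in[\frac12+\gamma,1-\gamma]$. Positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $\mu$ and $\gamma$. We write $|\cdot|$ for the Euclidean norm and $B_2^n$ for its unit ball.

For a vector $w$ of any finite length, let $Z_w=\sum_iw_iS_i$. Its characteristic function is $\varphi_w(u)=\prod_i\varphi(uw_i)$, and its density is denoted $p_w$. Put
$$Q(w)=Q_q(Z_w),\qquad N(w)=\mathbb E|Z_w|,\qquad G(w)=\mathbb E\rho(Z_w),\quad\text{where }\rho(z)=\sqrt{1+z^2}.$$
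Then $N$ is a norm, $G$ is convex and $N\le G\le1+N$. By Jensen's inequality, $\|w\|_\infty\le CN(w)$. For $\theta\in\mathbb R^n$ we write $Q(\theta),N(\theta),G(\theta)$ for the values at $w=A^T\theta$. The columns of $A$ are $a_1,\dots,a_m$.

**Algorithmic convexity.** Samples and intermediate vectors are rounded to polynomially many bits, which all our estimates tolerate. The following standard fact is proved in Appendix A.

**Lemma 3.** *Let $K\subset\mathbb R^n$ be a nonempty polytope, given as a projection of an explicit rational polyhedron. Let $h:K\to[0,B]$ be convex, with $B\ge1$, and let $\epsilon\in(0,1)$. Given values of $h$ on $K$ with error at most $1/\mathrm{poly}(n,B/\epsilon)$, one can find $x\in K$ with $h(x)\le\inf_Kh+\epsilon$ with probability at least $0.9$. The time is polynomial in $B/\epsilon$ and the description of $K$.*

**Probabilistic tools.** A law is *symmetric unimodal* if it is a mixture of uniform laws on intervals $[-b,b]$ with $b\ge0$. This class is closed under convolution and weak limits [DJ88, Chapter 1].

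We measure small coefficients by a function adapted to the tail of $\mu$. For $s>0$ let
$$\kappa(s)=\begin{cases}1&\text{if }\mu\text{ has finite variance},\\ \log(e+1/s)&\text{if }\alpha=2,\\ s^{\alpha-2}&\text{if }1<\alpha<2,\end{cases}\qquad\omega(s)=\int_0^s(s-r)\kappa(r)\,dr.$$
Extend both functions evenly and put $\Omega(w)=\sum_i\omega(w_i)$. At most $\Omega(w)/\omega(s)$ coordinates of $w$ have modulus $s$ or more.

Let $\beta=\alpha$ in the third case and $\beta=2$ otherwise, and let $\nu=\min(\beta,3/2)>1$. The following facts are elementary.

- On $(0,\infty)$, $\kappa$ is nonincreasing, $s\kappa(s)$ is increasing, and $\omega(s)\asymp s\omega'(s)\asymp s^2\kappa(s)$.
- We have $u\omega(s)\le\omega(us)\le u^2\omega(s)$ for $u\ge1$, and $\omega(us)\le Cu^\nu\omega(s)$ for $0\le u\le1$.
- For fixed $u>0$, each of $u^2\kappa(us)/\kappa(s)$, $u\omega'(us)/\omega'(s)$ and $\omega(us)/\omega(s)$ tends to $u^\beta$ as $s\to0$.

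**Lemma 4.** *The function $\varphi$ is $C^1$ on $\mathbb R$ and $C^2$ away from $0$. There is $\lambda>0$ such that, as $x\downarrow0$,*
$$-\varphi''(x)\sim\lambda\kappa(x),\qquad-\varphi'(x)\sim\lambda\omega'(x),\qquad1-\varphi(x)\sim\lambda\omega(x).$$
*For all $x>0$,*
$$|\varphi''(x)|\le C\kappa(x\wedge1),\qquad\varphi'(x)^2\le C\kappa(x\wedge1)(1-|\varphi(x)|),$$
$$1-\varphi(x)\le C\omega(x),\qquad|\varphi(x)|\le(1+\omega(x))^{-c}.$$

The proof is in Appendix B. For $a\ge0$, we write $T_a$ for a symmetric stable variable with characteristic function $\exp(-\lambda a|u|^\beta)$.

## 3 The role of unimodality

Admissibility does not imply convexity at any prescribed level.

**Proposition 5.** *For every $q\in(1/2,1)$ and every $D>0$ there is an admissible law for which $Q_q(S_1+S_2)>D\,(Q_q(S_1)+Q_q(S_2))$. It can be taken of type (L), or of type (P) with any $\alpha>1$.*

*Proof.* Choose $p\in(0,1)$ with $p<2(1-q)<2p-p^2$. Take an admissible variable and multiply it by $B$ with probability $p$, independently of its value. The resulting law is admissible. As $B\to\infty$, the quantile $Q_q(S_1)$ stays bounded, because $p/2<1-q$. For each fixed $t$,
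$$\liminf_{B\to\infty}\Pr(S_1+S_2>t)\ge(2p-p^2)/2>1-q.$$
Hence $Q_q(S_1+S_2)\to\infty$. $\square$

What unimodality provides is that independent symmetric noise always raises the quantile.

**Lemma 6.** *Let $Z$ have characteristic function $\psi$ with $\int|u\psi(u)|\,du<\infty$, and an even density $p$ with $p'<0$ on $(0,\infty)$.*

1. *If $E$ is symmetric, independent of $Z$ and not almost surely zero, then $Q_q(Z+E)>Q_q(Z)$.*
2. *For every $t>0$, $\int_0^\infty\sin(ut)\,u^{\beta-1}\psi(u)\,du>0$.*

*Proof.* Let $F(t)=\Pr(Z>t)$. For $t,z>0$,
$$\Delta(t,z):=F(t-z)+F(t+z)-2F(t)=\int_0^z\big(p(t-y)-p(t+y)\big)\,dy>0.$$
Part 1 follows from $\Pr(Z+E>t)-F(t)=\frac12\mathbb E\Delta(t,|E|)$ at $t=Q_q(Z)$.

If $\beta=2$, the integral in part 2 equals $-\pi p'(t)$. If $\beta<2$, use
$$u^\beta=c_\beta\int_0^\infty\frac{1-\cos uz}{z^{1+\beta}}\,dz,\qquad\Delta(t,z)=\frac2\pi\int_0^\infty\frac{\sin ut}{u}(1-\cos uz)\psi(u)\,du.$$
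By Fubini's theorem, the integral is a positive multiple of $\int_0^\infty\Delta(t,z)z^{-1-\beta}dz$. $\square$

We draw two consequences. Along directions that nearly fix the large coordinates of $w$, an exponential of $Q$ is convex (Section 5). Once those coordinates are fixed at their optimal values, the minimizer of $Q$ is close to the minimizer of the convex function $G$ (Section 6). The algorithm fixes the large coordinates by guessing the values of a constant number of linear functionals, which it finds from samples (Section 7).

## 4 Sums of sources and quantile estimation

This section gives estimates that are uniform in the number of sources.

**Lemma 7.** *For every $c_0>0$ there are $s_0,C>0$ such that, if $\Omega(w)\ge c_0$ and $\|w\|_\infty\le s_0$, then*
$$\prod_{k\ne i,j}|\varphi(uw_k)|\le C(1+u)^{-6}\qquad\text{for all }i,j\text{ and }u\ge0.$$

*Proof.* Let $b=\omega(s_0)$ and $u\ge1$. By concavity of the logarithm,
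$$\log(1+\omega(uw_k))\ge\log(1+u\omega(w_k))\ge\frac{\omega(w_k)}{b}\log(1+ub).$$
By Lemma 4 the product is at most $(1+ub)^{-c(c_0-2b)/b}$. Take $b$ small. $\square$

For $\Omega(w)\ge c_0$, define the *envelope*
$$e_w(u)=\begin{cases}(1+u)^{-3}&\text{if }\|w\|_\infty\le s_0,\\ |\varphi(u\|w\|_\infty)|&\text{otherwise.}\end{cases}$$
Then $|\varphi_w|\le Ce_w\le C$, and condition 1 of Definition 2 gives
$$\lim_{U\to\infty}\ \sup_{w:\,\Omega(w)\ge c_0}\int_U^\infty(1+u)e_w(u)\,du=0.\tag{2}$$

**Lemma 8.** *Let $w^k$ be vectors, of possibly different lengths, with $\Omega(w^k)$ bounded.*

1. *The moments $\mathbb E|Z_{w^k}|^{\nu'}$ are bounded, where $\nu'=(1+\nu)/2>1$.*
2. *If $\|w^k\|_\infty\to0$ and $\Omega(w^k)\to a$, then $Z_{w^k}\to T_a$ in law.*
3. *If $\inf_k\Omega(w^k)>0$ and $Z_{w^k}\to Z$ in law, then $Z$ satisfies the hypotheses of Lemma 6, and the densities converge uniformly. If also $q_k\to q$, then $Q_{q_k}(Z_{w^k})\to Q_q(Z)>0$.*

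*Proof.* For $0\le u\le1$,
$$1-\varphi_w(u)\le\sum_i(1-\varphi(uw_i))\le Cu^\nu\Omega(w).$$
The inequality $\Pr(|Z_w|>x)\le x\int_0^{2/x}(1-\varphi_w(u))\,du$ gives part 1. In part 2, $\log\varphi(uw_i^k)=-(1+o(1))\lambda|u|^\beta\omega(w_i^k)$ uniformly in $i$, for each fixed $u$. Summing over $i$ proves it.

In part 3, the integrability condition and the uniform convergence of densities follow from (2) and Fourier inversion. For the shape of the density, pass to a subsequence along which $\|w^k\|_\infty\to h$ and $\Omega(w^k)\to a>0$.

If $h=0$, then $Z$ has the law of $T_a$. This is a scale mixture of Gaussians, so $p'<0$ on $(0,\infty)$. If $h>0$, then $Z$ has the law of $hS_1+W$ with $W$ independent and symmetric unimodal. Let $f_h$ be the density of $hS_1$. Then $p'(t)$ is an average of the numbers $(f_h(t+b)-f_h(t-b))/(2b)$ over $b\ge0$, read as $f_h'(t)$ when $b=0$. All of them are negative for $t>0$.

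In both cases $p$ is positive everywhere, so the quantiles converge. $\square$

**Corollary 9.** *The following hold for all $w\ne0$.*

1. *If $\Omega(w)=1$, then $N(w)\asymp1$. Moreover $Q(w)\asymp N(w)$ and $\mathbb E|Z_w|^{\nu'}\le CN(w)^{\nu'}$.*
2. *If $N(w)=1$, then $p_w\le C$ everywhere and $p_w\ge c$ within distance $1$ of $Q(w)$.*
3. *For $\epsilon,\delta\in(0,1)$, the empirical quantile of $C\epsilon^{-2}\log(2/\delta)$ samples of $Z_w$ is within a factor $1\pm\epsilon$ of $Q(w)$, with probability at least $1-\delta$.*

*Proof.* Suppose that a bound in part 1 or 2 fails along a sequence of vectors and levels. Rescale so that $\Omega(w^k)=1$ and pass to a convergent subsequence. This contradicts Lemma 8. Part 3 follows from part 2 and Hoeffding's inequality. $\square$

In particular, $N$ is bounded above, or away from zero, on a set of vectors exactly when $\Omega$ is. Fix $C_1\ge1$ such that $Q(w)\le Q(w')$ implies $N(w)\le C_1N(w')$. We will work in the set
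$$\mathcal W=\{w:1/4\le N(w)\le2C_1+3\},$$
on which $\Omega\asymp1$. From now on we take $c_0=\inf_{\mathcal W}\Omega$ in Lemma 7.

For $w,w'\in\mathcal W$ and $h=\sqrt{N(w-w')}$, Markov's inequality gives $\Pr(|Z_w-Z_{w'}|>h)\le h$. With part 2 of Corollary 9 this yields
$$|Q(w)-Q(w')|\le C\sqrt{N(w-w')}.\tag{3}$$

## 5 Convexity away from the large coordinates

Let
$$F(w,t)=\Pr(Z_w>t)=\frac12-\frac1\pi\int_0^\infty\frac{\sin ut}{u}\varphi_w(u)\,du.\tag{4}$$
Hold one nonzero coordinate of $w$ fixed. Its factor in $\varphi_w$ justifies differentiating (4) once in $t$ and the other coordinates. It justifies differentiating twice if the coordinates that move are nonzero. Since $F$ is homogeneous of degree zero in $(w,t)$, this regularity extends to all variables.

By the implicit function theorem, $Q$ is $C^1$ away from the origin. It is $C^2$ near $w$ within the subspace of vectors supported in $\operatorname{supp}w$. With subscripts for directional derivatives and $t=Q(w)$,
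$$Q_v=\frac{F_v}{p_w(t)},\qquad Q_{vv}=\frac{F_{vv}+2F_{vt}Q_v+F_{tt}Q_v^2}{p_w(t)}.\tag{5}$$

For $\operatorname{supp}v\subseteq\operatorname{supp}w$, let
$$H_w(v)=\sum_{i\in\operatorname{supp}w}\kappa(w_i)v_i^2,$$
the second derivative of $\Omega$ along $v$. Distinguishing whether $|v_i|\le|w_i|$ gives $\omega(v_i)\le\omega(w_i)+C\kappa(w_i)v_i^2$. So if $w\in\mathcal W$ and $H_w(v)=1$, then $\Omega(v)\le C$. By homogeneity,
$$N(v)^2\le CH_w(v)\qquad(w\in\mathcal W).\tag{6}$$

**Lemma 10.** *Let $w\in\mathcal W$ and $\operatorname{supp}v\subseteq\operatorname{supp}w$. If $\|w\|_\infty>s_0$, assume that $v$ vanishes at a coordinate where $|w_i|$ is largest. Then for $\ell=1,2$ and $u>0$,*
$$|\partial_v^\ell\varphi_w(u)|\le C\big((u+u^2)H_w(v)\big)^{\ell/2}e_w(u).$$
*With the factor $e_w$ omitted, the bound holds without the vanishing assumption. It then holds for every subproduct of $\varphi_w$, with $H_w$ restricted to the corresponding coordinates.*

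*Proof.* Let $d=\sum_i(1-|\varphi(uw_i)|)$. Since $|w_i|\le C$, the monotonicity of $\kappa(s)$ and of $s\kappa(s)$ gives $u^2\kappa(|uw_i|\wedge1)\le C(u+u^2)\kappa(w_i)$. By Lemma 4 and the Cauchy–Schwarz inequality,
$$\sum_iu^2v_i^2|\varphi''(uw_i)|\le C(u+u^2)H_w(v),\qquad\Big(\sum_iu|v_i\varphi'(uw_i)|\Big)^2\le C(u+u^2)H_w(v)\,d.$$
In the product rule, each term is multiplied by the product of all but at most two of the factors $\varphi(uw_k)$. That product has modulus at most $e^{2-d}$. Since $(1+d)e^{-d}$ is bounded, the statements without $e_w$ follow.

For the first statement it suffices to bound the same product by $Ce^{-d/2}e_w(u)$. If $\|w\|_\infty\le s_0$, take the geometric mean of $e^{2-d}$ and the bound of Lemma 7. Otherwise the factor of the largest coordinate is never differentiated, and the remaining factors contribute at most $e^{3-d}$. $\square$

**Theorem 11 (Convexity in the small coordinates).** *There are $\tau>0$ and $\Lambda\ge1$ with the following property. If $w\in\mathcal W$, $\operatorname{supp}v\subseteq\operatorname{supp}w$ and*
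$$\sum_{i:\,|w_i|>\tau}\kappa(w_i)v_i^2\le\tau H_w(v),$$
*then the second derivative of $e^{\Lambda Q}$ at $w$ along $v$ is nonnegative.*

*Proof.* Suppose not. Then for each $k$ there are $w$, $v$ and a level, all depending on $k$, such that $H_w(v)=1$, the coordinates in $I=\{i:|w_i|>1/k\}$ contribute at most $1/k$ to $H_w(v)$, and
$$Q_{vv}+kQ_v^2<0.\tag{7}$$

If $\|w\|_\infty>s_0$, let $w_1$ be a coordinate of largest modulus and put $v'=v-(v_1/w_1)w$. Otherwise put $v'=v$. In the first case $v_1/w_1\to0$, and $H_w(w)\le C$. Hence $H_w(v')\to1$, and the contribution of $I$ still tends to zero. By homogeneity of $Q$, we have $Q_{v'v'}=Q_{vv}$ and $Q_{v'}=Q_v+o(1)$.

Lemma 10 applies to $v'$. By (2) and (4), the derivatives $F_{v'}$, $F_{v't}$, $F_{v'v'}$ and $F_{tt}$ are bounded. By (5) and Corollary 9, so is $Q_{vv}$. Then (7) forces $Q_v\to0$. Renaming $v'$ as $v$, we have
$$Q_{vv}<0,\qquad Q_v\to0.\tag{8}$$

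By Cauchy–Schwarz, $\sum_i|\omega'(w_i)v_i|\le C\sqrt{\Omega(w)H_w(v)}\le C$. Pass to a subsequence along which the levels converge, $\sum_{i\notin I}\omega'(w_i)v_i\to b$, and $Z_w$ converges in law. Let $\psi$ be the limiting characteristic function and $t>0$ the limiting quantile.

Fix $u>0$. By Lemma 4, uniformly over nonzero coordinates $i\notin I$, the first two derivatives of $\log\varphi(uw_i)$ in $w_i$ are
$$-(1+o(1))\lambda u^\beta\omega'(w_i)\qquad\text{and}\qquad-(1+o(1))\lambda u^\beta\kappa(w_i).$$
By Lemma 10, the first two derivatives along $v$ of the subproduct over $I$ tend to zero. Therefore
$$\partial_v\varphi_w(u)\to-\lambda u^\beta b\,\psi(u),\qquad\partial_v^2\varphi_w(u)\to(-\lambda u^\beta+\lambda^2u^{2\beta}b^2)\,\psi(u).$$

Lemma 10 and (2) allow us to pass to the limit under the integral in (4). Put
$$D=\frac\lambda\pi\int_0^\infty\sin(ut)u^{\beta-1}\psi(u)\,du,$$
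which is positive by Lemmas 6 and 8. Then $F_v\to bD$. Since $Q_v\to0$, we get $b=0$, and so $F_{vv}\to D$. Now (5) shows that $Q_{vv}$ has a positive limit, contradicting (8). $\square$

Along a segment $w+sv$, the support condition fails at only finitely many points, and $Q$ is $C^1$ there. Thus $e^{\Lambda Q}$ is convex on any segment in $\mathcal W$ at whose other points the hypothesis of Theorem 11 holds.

## 6 Locating the minimizer

Theorem 11 is local, because a distant direction may have different large coordinates. In this section we show that, starting from a minimizer of $G$, creating new large coordinates cannot lower the quantile.

**Lemma 12.** *For $w,w'\in\mathcal W$,*
$$G(w)+G(w')-2G\Big(\frac{w+w'}2\Big)\ge cN(w-w')^2.$$

*Proof.* By the upper bound on densities in Corollary 9, $|Z_w-Z_{w'}|\ge cN(w-w')$ with probability at least $1/2$. By Markov's inequality, $|Z_w|,|Z_{w'}|\le C$ with probability at least $3/4$. The function $\rho$ is convex, and it is strongly convex on $[-C,C]$. $\square$

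**Theorem 13 (Localization).** *For every $\delta_0>0$ there is $\eta_0>0$ with the following property. Let $w,w+v\in\mathcal W$ satisfy:*

1. *$|v_i|\le\eta_0$ whenever $|w_i|>\eta_0$;*
2. *$G(w+sv)\ge G(w)-\eta_0$ for all $s\in[0,1]$;*
3. *$Q(w+v)\le Q(w)$.*

*Then $N(v)\le\delta_0$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\eta_0\to0$, $N(v)>\delta_0$ and convergent levels. Both $\Omega(w)$ and $\Omega(v)$ are bounded along it.

*Splitting the coordinates.* Choose $\tau_1\to0$ so slowly that $\tau_1\ge\eta_0$ and $\eta_0/\omega(\tau_1)\to0$. Then choose $\tau_2\to0$ so slowly that $\tau_1/\omega(\tau_2)\to0$. Let
$$I=\{i:|w_i|>\tau_1\},\qquad J=\{i\notin I:|v_i|>\tau_2\}.$$
Since $|I|\le C/\omega(\tau_1)$ and $|J|\le C/\omega(\tau_2)$, the restrictions $v_I$ and $w_J$ tend to zero in $\ell_1$.

Pass to a subsequence along which $Z_{w_I}\to U$ and $Z_{v_J}\to W$ in law. Both limits are symmetric and integrable. The convex functions $s\mapsto\sum_{i\notin I\cup J}\omega(w_i+sv_i)$ are uniformly bounded on $[-1,2]$. So we may also assume that they converge on $[0,1]$ to a continuous convex function $a(s)$. By Lemma 8, for each $s\in[0,1]$,
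$$Z_{w+sv}\to Z_s:=U+sW+T_{a(s)}$$
in law, with independent summands. By uniform integrability, $G(w+sv)\to g(s):=\mathbb E\rho(Z_s)$. Hypothesis 2 and Lemma 12 give
$$g(s)\ge g(0)\quad(0\le s\le1),\qquad g(1)\ge g(0)+c\delta_0^2.\tag{9}$$

*The stable part does not shrink.* We claim that $a(1)\ge a(0)$. Let $\mathbb E|Y|\le C$, and let $E$ be integrable, symmetric and independent of $Y$. Bounding the second difference $\rho(Y+E)+\rho(Y-E)-2\rho(Y)$ gives
$$c\,\mathbb E\min(E^2,1)\le\mathbb E\rho(Y+E)-\mathbb E\rho(Y)\le\mathbb E\min(E^2,|E|).\tag{10}$$

Suppose that $a(1)<a(0)$. By convexity, $d(s):=a(0)-a(s)\ge s(a(0)-a(1))$. Put $Y_s=U+T_{a(s)}$. Then $Z_0$ has the law of $Y_s$ plus an independent $T_{d(s)}$, and
$$2\,\mathbb E\min(T_{d(s)}^2,1)\ge1-\mathbb E\cos T_{d(s)}\ge c\,d(s).$$
So the lower bound in (10) gives $g(0)\ge\mathbb E\rho(Y_s)+c\,d(s)$. On the other hand $Z_s=Y_s+sW$, so the upper bound and dominated convergence give $g(s)\le\mathbb E\rho(Y_s)+o(s)$ as $s\downarrow0$. Thus $g(s)<g(0)$ for small $s$, contradicting (9). This proves the claim.

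*Conclusion.* By the claim, $Z_1$ has the law of $Z_0+E$, where $E=W+T_{a(1)-a(0)}$ is symmetric and independent of $Z_0$. By (9), $E$ is not almost surely zero. Lemmas 6 and 8 give $Q_q(Z_1)>Q_q(Z_0)$ at the limiting level. Since the quantiles converge, this contradicts hypothesis 3. $\square$

## 7 Finding the large coordinates from samples

The algorithm does not see $w=A^T\theta$. It is enough for it to find a small subspace that controls the large coordinates of $w$.

**Definition 14.** A subspace $V\subseteq\mathbb R^n$ *$\eta$-covers* $\theta$ if $|\langle a_i,z\rangle|\le\eta N(z)$ for all $z\perp V$ and all $i$ with $|\langle a_i,\theta\rangle|\ge\eta$.

From now on we assume that $B_2^n\subseteq\Phi_qX\subseteq RB_2^n$ for a known $R$. The first inclusion gives $Q(\theta)\ge|\theta|$. Since $Q\ge cN$ and $N$ is a norm, the convex body with support function $cN$ lies in $\Phi_qX$. Hence
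$$c|\theta|\le N(\theta)\le CR|\theta|.\tag{11}$$

If $\mu$ is Gaussian, then $Q$ is a multiple of $N$ and our problem is convex, so we set this case aside. Any other law of type (L) has a nonzero cumulant $k_r$ of some even order $r\ge4$, because the Gaussian law is determined by its moments. Fix such an $r$. The $r$-th cumulant tensor of $X$ is $k_r\sum_ia_i^{\otimes r}$. Contracting it $r-2$ times with $\theta$ and dividing by $k_r$ gives the positive semidefinite matrix
$$M=\sum_i\langle a_i,\theta\rangle^{r-2}a_ia_i^T.$$
Let $\Sigma=AA^T=\operatorname{Cov}(X)/\operatorname{Var}(S_1)$.

> **Subroutine 1** Covering subspaces
>
> **Input:** Samples of $X$, the bound $R$, a direction $\theta$, a constant $\eta\in(0,1)$.
>
> **Output:** A list of subspaces of $\mathbb R^n$.
>
> 1. In case (P), draw $\mathrm{poly}(n,R)$ samples. Return the span of each subset of at most $C/\omega(\eta)$ of them.
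> 2. In case (L), form empirical estimates $\tilde M$ and $\tilde\Sigma$ from $\mathrm{poly}(n,R)$ samples, and set $\xi=c\eta^r$. Let $E$ be the span of the eigenvectors of $\tilde\Sigma^{-1}\tilde M$ with eigenvalue above $4\xi$. Return $\tilde\Sigma E$ if $\dim E\le C/\xi$, and an empty list otherwise.

**Lemma 15 (Correctness of Subroutine 1).** *For fixed $\eta$, Subroutine 1 takes polynomial time and returns $\mathrm{poly}(n,R)$ subspaces of bounded dimension. If $A^T\theta\in\mathcal W$, one of them $\eta$-covers $\theta$, except with a probability that can be made any positive constant.*

*Proof.* Only the last statement needs proof.

*Case (P).* At most $C/\omega(\eta)$ indices satisfy $|\langle a_i,\theta\rangle|\ge\eta$. Fix one. By Jensen's inequality and (11), $\mathbb E|X-a_iS_i|\le\mathbb E|X|\le CnR$. Since $X-a_iS_i$ is independent of $S_i$, the event
$$|S_i|\ge B,\qquad|X-a_iS_i|\le2CnR$$
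has probability at least $cB^{-\alpha}$ for $B\ge1$. On this event, every $z\perp X$ satisfies $|\langle a_i,z\rangle|\le2CnR|z|/B$. This is at most $\eta N(z)$ for a suitable $B=O(nR/\eta)$. With the required probability, polynomially many samples include such a sample for each relevant index. The span of these samples is in the list.

*Case (L).* Here $z^T\Sigma z\asymp N(z)^2\ge c|z|^2$ and $|\theta|\le C$. By the Marcinkiewicz–Zygmund inequality and (11), each coordinate of $X$ has $2r$-th moment at most $CR^{2r}$. By Chebyshev's inequality, polynomially many samples give
$$-\xi\Sigma\preceq\tilde M-M\preceq\xi\Sigma,\qquad\tfrac12\Sigma\preceq\tilde\Sigma\preceq2\Sigma.$$
On $E$ we then have $z^TMz\ge\xi z^T\Sigma z$. Since $a_i^T\Sigma^{-1}a_i\le1$,
$$\xi\dim E\le\operatorname{tr}(\Sigma^{-1}M)\le\sum_i\langle a_i,\theta\rangle^{r-2}\le C.$$
So $\tilde\Sigma E$ is returned. If $z\perp\tilde\Sigma E$, then $z^T\tilde Mz\le4\xi z^T\tilde\Sigma z$, and therefore $z^TMz\le9\xi z^T\Sigma z$. For $|\langle a_i,\theta\rangle|\ge\eta$ this gives
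$$\eta^{r-2}\langle a_i,z\rangle^2\le C\xi N(z)^2\le\eta^rN(z)^2.\qquad\square$$

## 8 Floating body of a linear mixture

We fix constants in the following order.

- Take $\tau$ and $\Lambda$ from Theorem 11.
- Take $\delta_0\le1/16$ so small that $N(v)\le4\delta_0$ implies $\|v\|_\infty\le\tau/2$.
- Take $\eta_0$ from Theorem 13 for this $\delta_0$.
- Take $\eta\le\tau/4$ so small that $C\eta\le\eta_0$ and $C\eta^2\kappa(\tau)/\omega(\tau)\le\tau$, for a large constant $C$.
- Take $\zeta=c\eta^2$ for a small constant $c$, and $J=\lceil1/\zeta\rceil$.

The mesh $\sigma$ is a sufficiently small inverse polynomial in $n$, $R$ and $1/\epsilon$. A tilde denotes an empirical estimate.

> **Algorithm 1** Quantile minimization
>
> **Input:** Samples of $X$, level $q$, bound $R$, a nonempty rational polyhedron $P$ with $0\notin P$, accuracy $\epsilon$.
>
> **Output:** A direction in $P$.
>
> 1. Draw polynomially many samples to define $\tilde N$ and $\tilde G$. By linear programming, rescale $P$ so that $\min_P\tilde N=1$. Set $K_0=P\cap[-C,C]^n$ and $V_0=\{0\}$.
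> 2. For $j=0,\dots,J$, on every branch with $K_j\ne\emptyset$:
>    - (a) Find $\theta^j\in K_j$ that minimizes the convex function $\tilde G$ within $\zeta/3$.
>    - (b) Run the algorithm of Lemma 3 on $K_j'=\{\theta\in K_j:\tilde N(\theta-\theta^j)\le2\delta_0\}$. Answer its queries with $e^{\Lambda\tilde Q(\theta)}$, computed from fresh samples. Record the output as a candidate.
>    - (c) Call Subroutine 1 on $\theta^j$. Branch over the returned subspaces $V$, and set $V_{j+1}=V_j+V$.
>    - (d) Let $b_1,\dots,b_d$ be an orthonormal basis of $V_{j+1}$. Branch over $y\in\sigma\mathbb Z^d\cap[-C,C]^d$, and set $K_{j+1}=\{\theta\in K_j:|\langle b_l,\theta\rangle-y_l|\le\sigma\text{ for all }l\}$.
> 3. Estimate $Q$ at every candidate. Return the best one, undoing the scaling.

**Theorem 16.** *Fix an admissible law $\mu$ and $\gamma\in(0,1/4)$. There is a randomized algorithm with the following guarantee. Let $X=AS\in\mathbb R^n$, where $A$ is an unknown $n\times m$ matrix and $S$ has iid coordinates with law $\mu$. Let $q\in[\frac12+\gamma,1-\gamma]$, and suppose that $B_2^n\subseteq\Phi_qX\subseteq RB_2^n$. Given samples of $X$, the numbers $q$, $R$ and $\epsilon,\delta\in(0,1)$, and a nonempty rational polyhedron $P$, the algorithm returns $\theta\in P$ such that*
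$$Q_q(\langle X,\theta\rangle)\le(1+\epsilon)\min_{\theta'\in P}Q_q(\langle X,\theta'\rangle)$$
*with probability at least $1-\delta$. Its time and sample complexity are polynomial in $n$, $R$, $1/\epsilon$, $\log(1/\delta)$ and the encoding length of $P$. They do not depend on $m$.*

*Proof.* If $0\in P$, return $0$. Otherwise run Algorithm 1. Its depth and the dimensions of the $V_j$ are bounded by constants. So there are polynomially many branches, each taking polynomial time.

*Sampling error.* Symmetrization and contraction [LT91, Chapter 4] bound the expected uniform error of $\tilde N$ or $\tilde G$ on a ball of radius $D$, with $\ell$ samples, by
$$CD\;\mathbb E\Big|\frac1\ell\sum_{k\le\ell}X^{(k)}\Big|\le CDnR\,\ell^{-(1-1/\nu')}.$$
Here we used the symmetry of $X$, Corollary 9, (11) and the von Bahr–Esseen inequality [vBE65]. So with probability at least $0.99$, $\tilde N$ is within a factor $1\pm\epsilon/10$ of $N$ everywhere, and $|\tilde G-G|\le\zeta/3$ on $K_0$. This already settles the Gaussian case, where we return the minimizer of $\tilde N$.

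*The correct branch.* Let $\theta^*$ minimize $Q$ on the rescaled polyhedron. It exists because $Q$ is continuous and coercive. Since $\min_PN\in[1/2,2]$, we have $N(\theta^*)\le2C_1$. By (11), $|\theta^*|\le C$, so $\theta^*\in K_0$.

Follow a branch on which, in every round, $V_{j+1}$ $\eta$-covers $\theta^j$ and $\theta^*\in K_{j+1}$. Whenever $\theta^*\in K_j$, we have
$$1/2\le N(\theta^j)\le G(\theta^j)\le G(\theta^*)+\zeta\le2C_1+2.$$
Thus $A^T\theta^j\in\mathcal W$, and by Lemma 15 such a branch exists with probability at least $0.99$.

*A round with little movement.* The numbers $g_j=\min_{K_j}G$ are nondecreasing and bounded by $G(\theta^*)\le C$. So $g_{j+1}-g_j\le C\zeta$ for some $j<J$. The midpoint of $\theta^j$ and $\theta^{j+1}$ lies in $K_j$. By Lemma 12,
$$cN(\theta^{j+1}-\theta^j)^2\le G(\theta^j)+G(\theta^{j+1})-2g_j\le C\zeta.$$
By the choice of $\zeta$, this gives $\|A^T(\theta^{j+1}-\theta^j)\|_\infty\le\eta$. Write $\theta^\circ=\theta^{j+1}$, $V=V_{j+1}$ and $K'=K'_{j+1}$. Since $V$ $\eta$-covers $\theta^j$,
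$$|\langle a_i,\theta^\circ\rangle|\ge2\eta\ \text{ and }\ z\perp V\quad\Longrightarrow\quad|\langle a_i,z\rangle|\le\eta N(z).\tag{12}$$

*Localization.* Let $\pi$ be the orthogonal projection onto $V$. Every $\theta\in K_{j+1}$ satisfies $|\pi(\theta-\theta^*)|=O(\sigma)$. We apply Theorem 13 with $w=A^T\theta^\circ$ and $v=A^T(\theta^*-\theta^\circ)$.

By (11) and (12), $|w_i|>\eta_0$ implies $|v_i|\le\eta N(v)+O(R\sigma)\le\eta_0$. This is hypothesis 1. Hypothesis 2 holds because the segment from $\theta^\circ$ to $\theta^*$ lies in $K_{j+1}$. Hypothesis 3 holds because $\theta^*$ is optimal. Hence $N(\theta^*-\theta^\circ)\le\delta_0$, and so $\theta^*\in K'$.

*Convexity.* For $\theta\in K'$ put $\bar\theta=\theta-\pi(\theta-\theta^*)$. This is an affine map into $\theta^*+V^\perp$ that fixes $\theta^*$. We have
$$N(\bar\theta-\theta^\circ)\le3\delta_0+O(R\sigma)\le4\delta_0.$$
So $\bar w=A^T\bar\theta$ lies in $\mathcal W$, and $|\bar w_i|>\tau$ implies $|\langle a_i,\theta^\circ\rangle|\ge\tau/2\ge2\eta$. Let $v=A^Tz$ with $z\perp V$ and $\operatorname{supp}v\subseteq\operatorname{supp}\bar w$. By (12), (6) and the choice of $\eta$,
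$$\sum_{|\bar w_i|>\tau}\kappa(\bar w_i)v_i^2\le\frac{C}{\omega(\tau)}\,\kappa(\tau)\,\eta^2N(v)^2\le\tau H_{\bar w}(v).$$
By Theorem 11 and the remark after it, $h(\theta)=e^{\Lambda Q(\bar\theta)}$ is convex on $K'$. Its values lie between $1$ and a constant.

*Optimization.* By (3), $|Q(\theta)-Q(\bar\theta)|=O(\sqrt{R\sigma})$ on $K'$. Together with part 3 of Corollary 9, this shows that the answers in step 2(b) approximate $h$ to any prescribed inverse-polynomial accuracy, with probability at least $0.99$. By Lemma 3, with probability at least $0.9$ the recorded candidate $\theta$ satisfies $h(\theta)\le h(\theta^*)+c\epsilon$. Since $Q(\theta^*)\ge c$, this gives $Q(\theta)\le(1+\epsilon/2)Q(\theta^*)$.

One run therefore produces such a candidate with probability at least $1/2$. Repeat $O(\log(2/\delta))$ times, and compare all candidates using estimates of relative error $\epsilon/10$. $\square$

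**Corollary 17.** *Let $\mu$, $\gamma$ and $X$ be as in Theorem 16, and let $x$ be a rational point. Each of the following can be computed from samples, with probability at least $1-\delta$, in time polynomial in $n$, $R$, $1/\epsilon$, $\log(1/\delta)$ and the encoding length of $x$:*

1. *the gauge $\|x\|_{\Phi_qX}$ within a factor $1\pm\epsilon$, and hence an $\epsilon$-weak membership decision for $\Phi_qX$;*
2. *the halfspace depth of $x$, truncated to the interval $[\gamma,\frac12-\gamma]$, within additive error $\epsilon$.*

*Proof.* Part 1 follows from (1), Theorem 16 and Corollary 9. For weak membership, use relative accuracy $\epsilon/(2R)$.

For part 2, note that $x\in\Phi_qX$ exactly when the depth of $x$ is at least $1-q$. The floating bodies at all levels in $[\frac12+\gamma,1-\gamma]$ are within constant factors of each other, so after rescaling part 1 applies to all of them. The upper bound on densities gives $Q_{q+\epsilon}(Z_w)\ge(1+c\epsilon)Q_q(Z_w)$ in this range. Compute the gauge with relative error $c\epsilon/4$ on an $\epsilon$-grid of levels, and compare it with $1$. The comparison is correct at every level farther than $\epsilon$ from one minus the truncated depth. This determines the truncated depth within $O(\epsilon)$. $\square$

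## 9 Hardness for heavier tails and other shapes

In this section the law and the level are fixed, and $A$ is part of the input. The first result rests on the hardness of $\ell_\alpha$ minimization over an affine subspace, which is known to be strongly NP-hard [GJY11]. The constant-factor version below adapts the Label Cover reductions of [ABSS97].

**Theorem 18.** *Let $\mu$ have an even density with $f(x)\sim c_\mu x^{-1-\alpha}$, where $c_\mu>0$ and $0<\alpha<1$, and let $q\in(1/2,1)$. Given rational $A$ and $x$, approximating $\|x\|_{\Phi_q(AS)}$ within any constant factor is NP-hard.*

*Proof.* We first show that $Q(w)\asymp\|w\|_\alpha$, with constants depending on $\mu$ and $q$. The tail assumption gives $1-\varphi(u)\sim\lambda|u|^\alpha$ at zero, for some $\lambda>0$. So the variables $Z_w$ with $\|w\|_\alpha=1$ form a tight family. As in Lemma 8, each limit is either a nondegenerate stable law or has an independent summand $hS_1$ with $h>0$. Each limit is thus symmetric and has no atoms. The $q$-quantiles are therefore bounded and bounded away from zero.

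We use the following form of the PCP and parallel repetition theorems [ALM+98, Raz98]. An instance is a biregular bipartite graph with $k$ edges and a map $\pi_e$ from left labels to right labels for each edge $e=(i,j)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $i$ to the label of $j$. For every $\zeta>0$ there are finite label sets for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most $\zeta k$ edges.

Consider the linear space of real vectors $(y,z)$ such that
$$\sum_ay_{i,a}=z\ \text{ for every vertex }i,\qquad\sum_{a:\,\pi_e(a)=b}y_{i,a}=y_{j,b}\ \text{ for every }e=(i,j)\text{ and }b.$$
Let $w$ list, for every edge, the coordinates of $y$ at both of its endpoints. Parametrize the space rationally by $\theta$, and define $A$ and $x$ by $A^T\theta=w$ and $\langle x,\theta\rangle=z$. With $m_i=\sum_a|y_{i,a}|^\alpha$, we have $\|w\|_\alpha^\alpha=\sum_{e=(i,j)}(m_i+m_j)$.

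A satisfying labeling gives a point with $z=1$ and $\|w\|_\alpha^\alpha=2k$. Conversely, suppose that a point with $z=1$ has $\|w\|_\alpha^\alpha\le Bk$. At least half of the edges then have $m_i,m_j\le2B$. Consider such an edge.

Give $j$ a label $b$ that maximizes $|y_{j,b}|$. From $1\le\sum_{b'}|y_{j,b'}|\le2B|y_{j,b}|^{1-\alpha}$ we get $|y_{j,b}|\ge\eta:=(2B)^{-1/(1-\alpha)}$. Choose $\xi>0$ with $2B\xi^{1-\alpha}<\eta$. The entries $y_{i,a}$ of modulus at most $\xi$ have total modulus less than $\eta$. So some label $a$ with $|y_{i,a}|>\xi$ has $\pi_e(a)=b$.

There are at most $2B\xi^{-\alpha}$ labels with $|y_{i,a}|>\xi$. Giving each left vertex a uniformly random one satisfies at least $k\xi^\alpha/(4B)$ edges in expectation. This is impossible in the second case if $\zeta<\xi^\alpha/(4B)$.

By (1), the reciprocal of the gauge is at most $Ck^{1/\alpha}$ in the first case and at least $c(Bk)^{1/\alpha}$ in the second. Since $B$ is arbitrary, the result follows. The threshold $k^{1/\alpha}$ is itself obtained, within a constant factor, by querying the instance $n=1$, $x=1$, $A=(1,\dots,1)\in\mathbb R^{1\times k}$. $\square$

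The second result concerns quantile minimization over polytopes, rather than membership.

**Theorem 19.** *Let $A$ be the $m\times m$ identity matrix. Consider the problem of approximating $\min_{w\in P}Q(w)$ for a given rational polytope $P$.*

1. *Let $\mu$ be the equal mixture of the centered Cauchy laws of scales $1$ and $3$, and let $q\in(1/2,1)$. For some $c>0$, approximation within a factor $1+c/m$ is NP-hard.*
2. *Let $\mu$ have mean zero and variance one, and satisfy condition 1 of Definition 2. Suppose that its $q$-quantile $t_0$ is positive and $f'(t_0)>0$. For some $c>0$, approximation within a factor $1+c$ is NP-hard.*

*Proof.* There are constants $b_0<b_1$ for which it is NP-hard to distinguish graphs with $k$ edges and maximum cut at least $b_1k$ from those with maximum cut at most $b_0k$ [Hås01]. We may assume that $k$ is large. We may also assume that the graph is connected, by identifying one vertex from each component.

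For a rational $s>0$, let $P_s$ be the image of the cube of vertex variables $y_i\in[0,1]$ under the map
$$w_{ij}^{\pm}=s\big(1\pm(y_i-y_j)\big),\qquad ij\text{ an edge}.$$
By connectivity, every difference $y_i-y_j$ is an affine function of $w$. So $P_s$ is described explicitly by its affine hull and the inequalities $|y_i-y_j|\le1$ for all pairs of vertices. A convex function on the cube is maximized at a vertex, so
$$\max_{w\in P_s}|w|^2=2s^2(k+\operatorname{maxcut}).$$

*Part 1.* Take $s=1/(2k)$. Then $w\ge0$, $\sum_iw_i=1$ and $|w|^2\le1/k$. Since $\varphi(u)=e^{-2|u|}\cosh u$, we have $\varphi_w(u)=e^{-2|u|}\,\mathbb E\cosh(uY)$, where $Y=\sum_i\pm w_i$ has independent uniform signs. Using $|Y|\le1$ and $\mathbb EY^4\le3/k^2$,
$$\varphi_w(u)=e^{-2|u|}\big(1+u^2|w|^2/2\big)+O(k^{-2}u^4e^{-|u|}).$$
Let $p$ and $t$ be the density and the $q$-quantile of the Cauchy law of scale $2$. By (4),
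$$Q(w)=t+\frac{p'(t)}{2p(t)}|w|^2+O(k^{-2}).$$
Since $p'(t)<0$, the minima in the two cases are separated by at least $c/k$.

*Part 2.* Let $\bar Q(a)$ be the $q$-quantile of $S_0+\sqrt a\,\Gamma$, where $\Gamma$ is an independent standard Gaussian, and let $p_a$ be the density of this sum. The heat equation gives $\bar Q'(a)=-p_a'(\bar Q(a))/(2p_a(\bar Q(a)))$. Since $f'(t_0)>0$, also $f(t_0)>0$. Hence $\bar Q$ is positive and strictly decreasing on some interval $[0,a_0]$ with $a_0$ rational.

Take $P=\{1\}\times P_s$, with $4s^2k\le a_0$ and $4s^2k\to a_0$. By Lindeberg's theorem, $Q(1,w)=\bar Q(|w|^2)+o(1)$ uniformly over $w\in P_s$. So the minimum is at most $\bar Q(a_0(1+b_1)/2)+o(1)$ in one case, and at least $\bar Q(a_0(1+b_0)/2)-o(1)$ in the other. $\square$

The law in part 1 is smooth, symmetric and strictly unimodal, with tail index $1$. Part 2 applies, at some level above $1/2$, to every symmetric law of finite variance that satisfies condition 1 and is not unimodal. It also applies to skewed unimodal laws of finite variance that satisfy condition 1 and whose density increases strictly up to a mode exceeding both the mean and the median.

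## A Convex minimization with approximate values

*Proof of Lemma 3.* This is the argument of [FKM05]. In polynomial time one can compute the affine hull of $K$, of dimension $d$, and affine coordinates on it in which $B_2^d\subseteq K\subseteq2d^2B_2^d$ [GLS88, Section 4.6 and Chapter 6]. The case $d=0$ is trivial.

Let $r=\epsilon/(40B)$. For $x\in(1-r)K$, let $h_r(x)$ be the average of $h$ over $x+rB_2^d\subseteq K$. This function is convex and $h\le h_r$. Also $h_r((1-r)x)\le h(x)+rB$ for all $x\in K$.

For $U$ uniform on the unit sphere, $\nabla h_r(x)=(d/r)\,\mathbb E[h(x+rU)U]$. With evaluation error $\epsilon_1\le B$, one query therefore gives a gradient estimate of norm at most $2dB/r$ and bias at most $d\epsilon_1/r$.

Run $\ell$ steps of projected stochastic gradient descent on $(1-r)K$. Each projection is a convex quadratic program. The diameter is at most $D=4d^2$, so the average iterate $x$ satisfies
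$$\mathbb Eh(x)-\inf_Kh\le rB+\frac{2DdB}{r\sqrt\ell}+\frac{Dd\epsilon_1}{r}.$$
For polynomial $\ell$ and inverse-polynomial $\epsilon_1$, this is at most $\epsilon/10$. Markov's inequality finishes the proof. $\square$

## B The characteristic function of an admissible law

*Proof of Lemma 4.* The first moment is finite, so $\varphi$ is $C^1$, $\varphi'$ is bounded and $\varphi'(0)=0$. If the variance is finite, then $\varphi''$ is bounded and continuous, and we take $\lambda=\operatorname{Var}(S_1)$.

Otherwise $1<\alpha\le2$, and $g(y)=2y^2f(y)\sim2c_\mu y^{1-\alpha}$ eventually decreases to zero. For large $Y$, the second mean value theorem gives
$$\Big|\int_Y^{Y'}g(y)\cos(xy)\,dy\Big|\le\frac{2g(Y)}{x}\qquad(Y'>Y,\ x>0).$$
So the improper integral $\int_0^\infty g(y)\cos(xy)\,dy$ converges locally uniformly for $x>0$. It equals $-\varphi''(x)$ and is bounded for $x\ge1$.

For small $x$, split the integral at $Y=B/x$. The part beyond $Y$ is $O(B^{1-\alpha}x^{\alpha-2})$. If $\alpha<2$, the first part divided by $x^{\alpha-2}$ tends to $2c_\mu\int_0^By^{1-\alpha}\cos y\,dy$. Letting $B\to\infty$ gives $-\varphi''\sim\lambda\kappa$ with
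$$\lambda=2c_\mu\Gamma(2-\alpha)\cos\big(\pi(2-\alpha)/2\big)>0.$$
If $\alpha=2$, take $B=1$. The first part is then asymptotic to $2c_\mu\log(1/x)$, so $\lambda=2c_\mu$. In every case, integrating twice gives the other two asymptotic relations.

Near zero, the four inequalities follow from these relations and $\omega(x)\asymp x\omega'(x)\asymp x^2\kappa(x)$. For $x\ge x_0>0$ they follow from the boundedness of $\varphi'$ and $\varphi''$, together with $\sup_{x\ge x_0}|\varphi(x)|<1$, $|\varphi(x)|\le2f(0)/x$ and $c\le\omega(x)\le Cx^2$. $\square$
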